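# Quintuply robust inference for causal mediation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhang (2026) obtained root-$N$ inference for the mediation functional in high dimensions under four combinations of correct working models. They require every fitted model, right or wrong, to have a sparse limit. We construct one estimator that is asymptotically normal under five combinations, whose union is strictly larger, and that needs sparsity only in the correct models. Under the fifth combination, the propensity score, the mediator density ratio and the outcome regression may all be misspecified. We then prove that the list is complete: among eight standard working models, no combination that fails to imply one of the five permits uniformly consistent estimation. The estimator rests on a fitting algorithm that calibrates the population score at the rate $\sqrt{\log d/N}$ without any sparsity assumption.

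## 1 Introduction

Natural direct and indirect effects depend on a cross-world mean whose estimation involves several nuisance functions. With many covariates and mediators, these functions are usually fitted by regularized parametric models, and some of the models will be wrong. This paper determines which of them must be right, and shows that the others need not be sparse.

**Problem setup.** We observe $N$ independent copies of $W=(Y,A,X,M)$. Here $Y$ is an outcome, $A\in\{0,1\}$ a treatment, $X\in\mathbb R^{d_1}$ a covariate vector containing an intercept, and $M\in\mathbb R^{d_2}$ a mediator vector. Put $S=(X^\top,M^\top)^\top$ and $d=d_1+d_2$. The target is $\theta=E[Y(1,M(0))]$. Define

$$\pi(X)=P(A=1\mid X),\qquad p(S)=P(A=1\mid S),\qquad q(S)=\frac{f(M\mid A=0,X)}{f(M\mid A=1,X)},$$

$$\mu(S)=E[Y\mid A=1,S],\qquad \tau(X)=E[\mu(S)\mid A=0,X],\qquad m(X)=E[M\mid A=0,X].$$

We also write $a_0=1/(1-\pi)$ and $w_0=(1-p)/p=q(1-\pi)/\pi$.

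**Assumption 1 (Identification).** We have $M=M(A)$ and $Y=Y(A,M)$. For each mediator value $z$, $\{Y(1,z),M(0)\}\perp A\mid X$ and $Y(1,z)\perp\{M(0),M(1)\}\mid A,X$. For a constant $c_0\in(0,1/2)$, almost surely $\pi\in[c_0,1-c_0]$ and $q\in[c_0^2,c_0^{-2}]$.

Under this assumption $\theta=E[\tau(X)]$. We consider eight working models and label them as follows.

| Label | The model is correct if |
|---|---|
| $\pi$, $p$ | the function is logistic in $X$, respectively in $S$ |
| $q$ | $\log q$ is linear in $S$ |
| $\rho$ | $\log w_0(S)=M^\top\gamma+h(X)$, with $h$ unrestricted |
| $\mu$, $\tau$ | the function is linear in $S$, respectively in $X$ |
| $m$ | $m(X)=\Phi^\top X$ for a matrix $\Phi$ |
| $\tau_n$ | $\tau_n(X):=E[\mu^*(S)\mid A=0,X]$ is linear in $X$ |

Here $\mu^*$ is the linear approximation to $\mu$ used by Qi and Zhang, recalled in Section 3.3. Model $\rho$ restricts only the conditional odds ratio between treatment and mediator, and it is implied by either $p$ or $q$. For a set $\mathcal T$ of labels, $\mathcal M(\mathcal T)$ is the class of laws under which all models in $\mathcal T$ are correct.

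**Our contribution.** The model quadruply robust (MQR) estimator of Qi and Zhang (2026) gives valid inference over

$$\mathcal M_{\rm MQR}=\mathcal M(\pi,\mu)\cup\mathcal M(\mu,\tau)\cup\mathcal M(\pi,p)\cup\mathcal M(q,m,\tau).$$

We improve this result in three ways.

- *A larger class.* Theorem 3.4 gives valid inference, with one estimator, over
$$\mathcal M_5=\mathcal M(\pi,\mu)\cup\mathcal M(\mu,\tau)\cup\mathcal M(\pi,p)\cup\mathcal M(p,\tau)\cup\mathcal M(\rho,m,\tau).$$
- *No sparsity for wrong models.* It suffices that the correct models in one scenario have sparsity $o(\sqrt N/\log d)$. The remaining nuisance functions, and their parametric approximations, may be dense.
- *A converse.* Any combination of the eight models that does not imply one of the five scenarios admits no uniformly consistent estimator (Theorem 4.1). This includes $\mathcal M(q,\tau_n,\tau)$, the scenario that Qi and Zhang's identification theory covers but their MQR theory leaves out.

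## 2 Background and Related Works

Tchetgen Tchetgen and Shpitser (2012) derived the efficient influence function of $\theta$ and a triply robust estimator. Zheng and van der Laan (2012) and Farbmacher et al. (2022) use its parametrization through $p$.

The closest result is Theorems 4.1 and 4.2 of Qi and Zhang (2026). We compare in the regime of their Table 3, where the asymptotic variance is bounded and $d_1\asymp d$, and we take $\theta$ bounded. Let $e_h$ be the $L_6$ distance from $h$ to its working family, taken uniformly over unit projections when $h=m$. Let $r_h^2$ be $\log d/N$ times the sparsity of their limiting coefficients for $h$. Assuming that every $r_h$ tends to zero, they bound the error by $O_p(N^{-1/2}+\mathcal A+\mathcal P+\mathcal J)$, where

$$\begin{aligned}\mathcal A&=e_\pi(e_{\tau_n}+e_\tau)+(e_q+e_\pi e_m)e_\mu,\\ \mathcal P&=r_\pi(r_\mu+r_{\tau_n}+r_\tau)+r_qr_\mu,\\ \mathcal J&=e_\mu(r_\pi+r_q)^2+(e_{\tau_n}+e_\tau)r_\pi^2.\end{aligned}\tag{2.1}$$

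They obtain normality when these terms are $o(N^{-1/2})$. Thus $\mathcal P$ restricts the limits of the wrong models as well as the correct ones. Zhang, Ji and Bradic (2021) impose conditions of this kind for dynamic treatments.

Our population construction combines known ideas. Sequential balancing weights for mediation appear in Chan et al. (2016) and Kawato (2025). Nguyen et al. (2023) observe that, when the model for $\tau$ is correct, the cross-world weights need only be right up to a function of $X$. Tan (2019) shows that a conditional odds ratio can be estimated with a model for either the baseline odds or a conditional mean; see also Ghosh and Tan (2020). Our contributions are the high-dimensional inference theory over the resulting union and the proof that it is maximal.

For average treatment effects, sparsity of the second nuisance function has been relaxed or removed by Athey, Imbens and Wager (2018), Bradic, Wager and Zhu (2019), Wang and Shah (2024), and Liu, Wang and Wang (2023). Gu et al. (2026) treat general learners. Several of these methods use unrestricted observation-level corrections. Our fifth scenario uses the linearity in $M$ of both the log weight and the fitted outcome, so we calibrate within the parametric families.

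The algorithm combines iterative soft thresholding (Daubechies, Defrise and De Mol, 2004) with recursive gradient estimates (Nguyen et al., 2017). Multistage stochastic methods such as that of Agarwal, Negahban and Wainwright (2012) recover an approximately sparse minimizer. Our guarantee also covers dense minimizers.

## 3 Model Quintuply Robust Estimation

The law of $W$ may change with $N$. We assume $d\to\infty$ and $\log d=o(N)$. If $d$ is bounded, it can be replaced throughout this section by $d\vee N$.

**Assumption 2 (Regularity).** For a constant $C_1$ and all $v\in\mathbb R^d$,

$$\|v^\top S\|_{\psi_2}\le C_1\|v\|_2,\quad E[SS^\top]\succeq C_1^{-1}I,\quad E[AY^8]\le C_1,\quad E[A(Y-\mu)^2]\ge C_1^{-1}.$$

We do not assume that misspecified weights are bounded.

### 3.1 A model quintuply robust estimator

**A representation for $\theta$.** For $\nu=(\beta_\pi,\beta_p,\beta_\mu,\beta_\tau)$, set $a=1+\exp(X^\top\beta_\pi)$ and $w=\exp(S^\top\beta_p)$. The score is

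$$\phi(W,\nu)=Aaw(Y-S^\top\beta_\mu)+(1-A)a(S^\top\beta_\mu-X^\top\beta_\tau)+X^\top\beta_\tau,$$

and $F(\nu)=E\phi(W,\nu)$. The four blocks are fitted in order, using the convex losses

$$\begin{aligned}
\ell_1&=(1-A)\exp(X^\top\beta_\pi)-AX^\top\beta_\pi,\\
\ell_2&=a\{A\exp(S^\top\beta_p)-(1-A)S^\top\beta_p\},\\
\ell_3&=\tfrac12Aaw(Y-S^\top\beta_\mu)^2,\\
\ell_4&=(a-1)\{\tfrac12(1-A)(S^\top\beta_\mu-X^\top\beta_\tau)^2-Aw(Y-S^\top\beta_\mu)X^\top\beta_\tau\}.
\end{aligned}$$

As in Tan (2020) and Qi and Zhang (2026), the losses are matched to the score. If $\nabla\ell_k$ is the gradient in the $k$th block, then

$$(\nabla\ell_1,\nabla\ell_2,\nabla\ell_3,\nabla\ell_4)=-(\nabla_{\beta_\tau}\phi,\nabla_{\beta_\mu}\phi,\nabla_{\beta_p}\phi,\nabla_{\beta_\pi}\phi).\tag{3.1}$$

Let $\beta_\pi^*$ minimize $E\ell_1$, and let $\beta_p^*$ minimize $E\ell_2$ at $\beta_\pi^*$. Write $a^*,w^*$ for the corresponding weights.

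**Theorem 3.1 (A quintuply robust representation).** Under Assumptions 1 and 2, $\theta=E[Aa^*w^*Y]$ for every law in $\mathcal M_5$.

**Example.** Let $X=(1,V)^\top$, with $V$ uniform on $[-1,1]$, and let $M\in\{-1,0,1\}$. Among controls, let $M$ be symmetric given $V$, with mass $(1+V^2)/4$ at zero. Among the treated, tilt this law by $2^M$. Take $\pi=(1+V^2)/4$ and $\mu=V+MV^2$. Then $q=2^{-M}(19-V^2)/16$, and the models $\pi,p,q,\mu$ are all wrong. Since $m=0$ and $\tau=V$, the law lies in $\mathcal M(\rho,m,\tau)\setminus\mathcal M_{\rm MQR}$.

**Nuisance estimation.** A dense minimizer cannot in general be estimated consistently. We instead look for a point at which the population gradient is small in every coordinate. Let $\mathcal S_x$ denote coordinatewise soft thresholding at level $x$. Fix a step size $\eta$ and a constant $C_\lambda$, and put

$$\delta=\sqrt{\log d/N},\qquad\lambda=C_\lambda\delta,\qquad\xi_t=\lambda/(20t^2),\qquad T=\lceil\log^2N\rceil.$$

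**Algorithm 1 (Fitting a loss $\ell$ from $n$ observations).** Take disjoint batches of sizes $\lfloor n/(2t^2)\rfloor$, $1\le t\le T$. Start from $z_0=b_0=b_{-1}=0$. For $t=1,\dots,T$:

1. Set $\Gamma_1=\nabla\ell(W,0)$, and $\Gamma_t=\nabla\ell(W,b_{t-1})-\nabla\ell(W,b_{t-2})$ if $t\ge2$.
2. Clip each coordinate of $\Gamma_t$ at $\pm(t^5\delta)^{-1}$. Let $\hat D_t$ be the average over batch $t$.
3. Update
$$z_t=z_{t-1}+\mathcal S_{\eta\xi_t}(b_{t-1}-b_{t-2}-\eta\hat D_t),\qquad b_t=\mathcal S_{\eta\lambda}(z_t).$$

Return $b_T$.

The first thresholding in step 3 ensures, with high probability, that noise enlarges no coordinate of the increment. The increments therefore contract in Euclidean norm even when $d\gg N$. Their estimation errors then have a sum of order $\delta$ in the maximum norm.

**The estimator.** Split the sample into a fixed number $K\ge2$ of equal folds $\mathcal I_k$. For each $k$, divide the observations outside $\mathcal I_k$ into four equal parts. Apply Algorithm 1 to $\ell_1,\dots,\ell_4$ in turn, one part per loss, with earlier blocks held at their fitted values. Call the result $\hat\nu^{-k}$, and define

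$$\hat\theta=\frac1N\sum_k\sum_{i\in\mathcal I_k}\phi(W_i,\hat\nu^{-k}),\qquad\hat\sigma^2=\frac1N\sum_k\sum_{i\in\mathcal I_k}\{\phi(W_i,\hat\nu^{-k})-\hat\theta\}^2.$$

### 3.2 Theoretical properties of the estimator

Throughout, $\eta$ is a sufficiently small constant, and $C_\lambda$ is then a sufficiently large constant. These choices depend only on $(c_0,C_1,K)$, and not on the scenario or any sparsity level. We omit the fold index when it plays no role.

**Theorem 3.2 (Calibration without sparsity).** Under Assumptions 1 and 2, there is a constant $B$ with the following properties.

(a) With probability $1-O(d^{-2})$, $\|\hat\nu\|_2\le B$ and each fitted block $\hat b$ satisfies

$$|g_j|\le\tfrac32\lambda,\qquad g_j\hat b_j\le-\tfrac12\lambda|\hat b_j|\qquad\text{for all }j.\tag{3.2}$$

Here $g$ is the gradient at $\hat b$ of the corresponding *population* loss, with earlier blocks at their fitted values.

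(b) There is a nonrandom $\bar\nu=\bar\nu_N$, common to all folds, with $\|\bar\nu\|_2\le B$ and $\|\hat\nu-\bar\nu\|_2=o_p(1)$.

Put $s_\pi=\|\beta_\pi^*\|_0$ and $s_p=\|\beta_p^*\|_0$. Each is the sparsity of the true coefficient vector when its model is correct. When the corresponding models are correct, let $s_\mu,s_\tau$ be the sparsities of $\mu,\tau$, let $s_\rho=\|\gamma\|_0$, and let $s_m$ be the number of nonzero rows of $\Phi$. Define $s$ as the smallest applicable entry of Table 1.

*Table 1. Effective sparsity.*

| Correct models | Sparsity |
|---|---|
| $\pi,\mu$ | $s_\pi+s_\mu$ |
| $\mu,\tau$ | $s_\mu+\min(s_\tau,s_\pi)$ |
| $\pi,p$ | $s_\pi+s_p$ |
| $p,\tau$ | $s_p+s_\tau$ |
| $\rho,m,\tau$ | $s_\rho+s_m+s_\tau$ |
| Any of the five | $s_\pi+s_p$ |

In each scenario, $s$ is at most the total sparsity of the correct models. The last row also permits correct but dense models, such as a dense $\Phi$, if the limiting weights are sparse.

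**Theorem 3.3 (Convergence).** Under Assumptions 1 and 2, for any sequence of laws in $\mathcal M_5$,

$$\hat\theta-\theta=O_p\big(N^{-1/2}+s\log d/N\big).$$

**Theorem 3.4 (Robust inference).** Suppose in addition that $s=o(\sqrt N/\log d)$. Then $\sigma^2:=\operatorname{Var}\phi(W,\bar\nu)\asymp1$, and

$$\sqrt N(\hat\theta-\theta)/\sigma\rightsquigarrow\mathcal N(0,1),\qquad\hat\sigma^2/\sigma^2\to_p1.$$

If also $\pi,p,\mu,\tau$ are all correct, with sparsities $o(N/\log d)$, then $\sigma^2$ differs by $o(1)$ from the nonparametric efficiency bound.

### 3.3 The MQR score revisited

When $\pi$ is wrong, our limiting weights differ from those of Qi and Zhang, and either pair could be the sparser. Their bound also allows approximate specification. For a term-by-term comparison with (2.1), we therefore apply Algorithm 1 to their score as well.

Write $o=1+e^{-X^\top\beta_{\pi,a}}$, $a=1+e^{X^\top\beta_{\pi,b}}$ and $\tilde q=e^{S^\top\beta_q}$. Their score is

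$$\tilde\phi=Ao\tilde q(Y-S^\top\beta_\mu)+(1-A)a(S^\top\beta_\mu-X^\top\beta_{\tau_n})+AoX^\top(\beta_{\tau_n}-\beta_\tau)+X^\top\beta_\tau.$$

Their losses for $\beta_{\pi,a},\beta_{\pi,b},\beta_q,\beta_\mu,\beta_{\tau_n},\beta_\tau$ are, reading by rows,

$$\begin{array}{ll}
(1-A)X^\top\beta_{\pi,a}+A(o-1),&(1-A)(a-1)-AX^\top\beta_{\pi,b},\\
Ao\tilde q-(1-A)aS^\top\beta_q,&Ao\tilde q(Y-S^\top\beta_\mu)^2,\\
(1-A)(a-1)(S^\top\beta_\mu-X^\top\beta_{\tau_n})^2,\quad&A(o-1)\{\tilde q(Y-S^\top\beta_\mu)+X^\top(\beta_{\tau_n}-\beta_\tau)\}^2.
\end{array}$$

The sequential population minimizers define $\mu^*,\tau_n^*,\tau^*$ and the rates $r_h$ in (2.1). Let $\tilde\theta$ be the cross-fitted mean of $\tilde\phi$, with these losses fitted by Algorithm 1 on six equal parts.

**Theorem 3.5 (Improved convergence for the MQR score).** Assume Assumptions 1 and 2 and the regularity conditions of Qi and Zhang (2026, Assumption 3). Put

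$$\mathcal R=\mathcal A+\mathcal J+\big[\min\{r_\pi+r_q,\ r_\pi+r_\mu,\ r_\mu+r_{\tau_n}+r_\tau\}\big]^2.$$

Then $\tilde\theta-\theta=O_p(N^{-1/2}+\mathcal R)$, whether or not the $r_h$ tend to zero. If $\mathcal R=o(N^{-1/2})$, the studentized estimator is asymptotically standard normal.

The last term of $\mathcal R$ is at most $4\mathcal P$. Indeed, if $r_\pi>\sqrt{\mathcal P}$, then $r_\mu+r_{\tau_n}+r_\tau\le\sqrt{\mathcal P}$. Otherwise $r_\pi+\min(r_q,r_\mu)\le2\sqrt{\mathcal P}$. The new bound is thus never of larger order than (2.1), and it can be $o(N^{-1/2})$ while $\mathcal P$ diverges.

## 4 Limits of Multiple Robustness

The working models obey the following implications:

- each of $p$ and $q$ implies $\rho$;
- any two of $\pi,p,q$ imply the third;
- $m$ implies $\tau_n$;
- $\mu$ and $\tau_n$ together imply $\tau$.

Call $\mathcal T$ *closed* if it is closed under these rules. Taking the closure does not change $\mathcal M(\mathcal T)$.

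**Theorem 4.1 (The five scenarios are exhaustive).** There are constants $c,c_0,C_1>0$ with the following property. Let $\mathcal T$ be closed and contain none of

$$\{\pi,\mu\},\quad\{\mu,\tau\},\quad\{\pi,p\},\quad\{p,\tau\},\quad\{\rho,m,\tau\}.$$

Then, for every $N$ and every estimator $\check\theta$,

$$\sup_PP\{|\check\theta-\theta(P)|\ge c\}\ge1/2.$$

The supremum is over laws in $\mathcal M(\mathcal T)$ that satisfy Assumptions 1 and 2 and have $d=3$.

Since $d=3$, sparsity assumptions cannot remove the obstruction. Together with Theorem 3.4, this gives a dichotomy. A combination of sparse working models either permits root-$N$ inference by the single estimator $\hat\theta$, or does not permit uniform consistency.

In particular, no estimator is uniformly consistent over $\mathcal M(q,\tau_n,\tau)$. This does not conflict with the quadruply robust identity of Qi and Zhang, which takes the true $q$ as an input. Knowing only that $q$ is log-linear is not enough.

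The dependence on $s$ in Theorem 3.3 is also unavoidable.

**Theorem 4.2 (Sharpness of the rate).** Let $d\to\infty$, and let $k$ be an integer with $1\le k\le\min\{d^{1/3},\sqrt{N/\log d}\}$. Consider the laws satisfying Assumptions 1 and 2, with suitable fixed constants, for which all eight models are correct and have sparsity at most $k+1$. Over this class, every estimator satisfies

$$\sup_PP\{|\check\theta-\theta(P)|\ge k\log d/(64N)\}\ge1/2-o(1).$$

## 5 Discussion

Quadruple robustness can be extended by adding the scenario $(p,\tau)$ and by replacing the density-ratio model with an odds-ratio model. Among the eight working models considered, no further scenario can be added. Restrictions of other kinds, such as smoothness, lie outside this classification.

Our positive results are asymptotic. The tuning constants depend on regularity bounds, and Algorithm 1 uses many batches. We have not studied data-driven tuning or finite-sample performance.

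# SUPPLEMENTARY MATERIAL

**Notation.** Expectations involving fitted parameters are taken over a new observation. We write $\|\cdot\|_{P,r}$ for the $L_r(P)$ norm. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $N$, $d$ or the sparsity levels. A vector is *bounded* if its Euclidean norm is at most such a constant. Subscripts $X$ and $M$ select parts of a vector in $\mathbb R^d$, and a superscript $0$ marks the true coefficients of a correct model. Set

$$\mathcal D(v)=\|v\|_2^2+\lambda\|v\|_1.$$

Assumption 1 gives $w_0\in[c_0^3,c_0^{-3}]$, so $p$ is bounded away from zero and one. We repeatedly use

$$E[Aw_0\mid S]=E[1-A\mid S],\qquad E[Aw_0Y\mid S]=E[1-A\mid S]\,\mu(S).\tag{A.1}$$

## A Proofs of the results for the proposed estimators

### A.1 Auxiliary lemmas

Let $\ell$ be any of the ten losses in Section 3. Write $b$ for its argument and $\zeta$ for the earlier blocks, and put $L(b)=L(b;\zeta)=E\{\ell(W,b;\zeta)-\ell(W,0;\zeta)\}$. Assumptions 1 and 2 are in force.

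**Lemma A.1.** Suppose $\|\zeta\|_2\le B_0$.

(a) $L(b)\ge c\|b\|_2-C_0$ for all $b$, where $c,C_0>0$ depend only on $(B_0,c_0,C_1)$.

(b) For each $R$ there are constants $0<\kappa\le\Lambda$ such that, for $\|b\|_2,\|b'\|_2\le R$ and all $j$,

$$\kappa I\preceq\nabla^2L(b)\preceq\Lambda I,\qquad\|\nabla L(b)\|_2\le\Lambda,$$

$$\|\partial_j\ell(W,b)\|_{P,4}\le\Lambda,\qquad\|\partial_j\ell(W,b)-\partial_j\ell(W,b')\|_{P,4}\le\Lambda\|b-b'\|_2.$$

Moreover, $\nabla L(b;\zeta)$ is $\Lambda$-Lipschitz in $\zeta$.

(c) On bounded parameter sets, each of $\phi$ and $\tilde\phi$ is bounded in $L_4$, is Lipschitz as a map into $L_2$, and has variance bounded away from zero. The Hessian of its mean has bounded operator norm.

In particular, all sequential population minimizers exist, are unique and are bounded. So are the true coefficients $\beta_\mu^0,\beta_\tau^0$ when they exist, since $E\tau^2\lesssim E\mu^2\lesssim1$.

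**Lemma A.2.** Let $\hat b$ be bounded and satisfy (3.2) for $L(\cdot;\hat\zeta)$, with $\hat\zeta$ bounded. Let $b^\circ$ be bounded, agree with $\hat b$ outside a coordinate set $I$, and have at most $k$ nonzero entries in $I$. Then, for any bounded $\zeta^\circ$,

$$\mathcal D(\hat b-b^\circ)\lesssim k\lambda^2+\|\hat\zeta-\zeta^\circ\|_2^2+\|\nabla_IL(b^\circ;\zeta^\circ)\|_2^2.$$

This lemma is deterministic, so $b^\circ$ and $\zeta^\circ$ may depend on the data.

**Lemma A.3.** Suppose that models $\rho$ and $m$ are correct, and put $U=M-\Phi^\top X$.

(a) $\|\gamma\|_2+\|\Phi\|_{\rm op}\le C$.

(b) If $\beta_{p,M}=\gamma$, then $E[AwU\mid X]=0$ and $E[Aw(Y-\tau)\mid X]=0$, whatever $\beta_{p,X}$ is.

(c) For bounded $\beta_\pi,\beta_p$, put $g=E\nabla\ell_2$ and $\Delta=\beta_{p,M}-\gamma$. Then $c\|\Delta\|_2^2\le g_M^\top\Delta-g_X^\top\Phi\Delta$.

### A.2 Proof of the result in Section 3.1

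**Proof of Theorem 3.1.** By (A.1) and $E[(1-A)a_0\mid X]=1$, for every $\nu$,

$$F(\nu)-\theta=E[Aa(w-w_0)(\mu-S^\top\beta_\mu)]+E[(1-A)(a-a_0)(\tau-X^\top\beta_\tau)].\tag{A.2}$$

The function $F$ is affine in $(\beta_\mu,\beta_\tau)$. By (3.1), its slope in $\beta_\tau$ vanishes when $\beta_\pi=\beta_\pi^*$. Its slope in $\beta_\mu$ vanishes if also $\beta_p=\beta_p^*$. Thus

$$F(\beta_\pi^*,\beta_p^*,\beta_\mu,\beta_\tau)=E[Aa^*w^*Y]\qquad\text{for all }\beta_\mu,\beta_\tau.\tag{A.3}$$

If $\pi$ is correct, its true coefficients solve $E\nabla\ell_1=0$, so $a^*=a_0$. If $p$ is correct, its true coefficients solve $E\nabla\ell_2=0$ for every $a$, so $w^*=w_0$. In each of the first four scenarios we can therefore choose $\beta_\mu,\beta_\tau$ in (A.3) so that both terms of (A.2) vanish.

In the fifth scenario, Lemma A.3(c) with $g=0$ gives $\beta_{p,M}^*=\gamma$. Choose $\beta_\tau=\beta_\tau^0$ and $\beta_\mu=(\beta_\tau^0,0)$. Then (A.3) equals $E[Aa^*w^*(Y-\tau)]+\theta$, which is $\theta$ by Lemma A.3(b). ∎

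### A.3 Proofs of the results in Sections 3.2 and 3.3

**Proof of Theorem 3.2.** We treat one loss, conditionally on bounded earlier fits. Its subsample is independent of those fits and has size $n\asymp N$.

Take $c,C_0$ from Lemma A.1(a), and put $R_0=2C_0/c$. Then $L(b)\le C_0$ implies $\|b\|_2\le R_0$. Take $\kappa,\Lambda$ for the radius $R_0+1$. Let $\eta\le1/(2\Lambda)$ and $\omega=1-\eta\kappa\in[1/2,1)$. Define

$$D_t=E\Gamma_t,\qquad v_t=b_{t-1}-b_{t-2}-\eta D_t,\qquad G_t=\{\|\hat D_t-D_t\|_\infty\le\xi_t/2\}.$$

*Step 1: the iterates are perturbed proximal gradient steps.* On $G_t$, soft thresholding gives

$$|z_{t,j}-z_{t-1,j}|\le|v_{t,j}|\ \text{ for all }j,\qquad\|z_t-z_{t-1}-v_t\|_\infty\le\tfrac32\eta\xi_t.\tag{A.4}$$

The sum $v_1+\dots+v_t$ telescopes to $b_{t-1}-\eta\nabla L(b_{t-1})$. On $G_1\cap\dots\cap G_t$ we can therefore write

$$z_t=b_{t-1}-\eta\{\nabla L(b_{t-1})+u_t\},\qquad\sum_{k\le t}\|u_k-u_{k-1}\|_\infty\le\tfrac32\sum_{k\ge1}\xi_k\le\lambda/8,\tag{A.5}$$

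where $u_0=0$. Hence $b_t$ is a proximal gradient step from $b_{t-1}$ for $L(b)+u_t^\top b+\lambda\|b\|_1$.

*Step 2: contraction and boundedness.* We show by induction that, on $G_1\cap\dots\cap G_t$,

$$\|b_t-b_{t-1}\|_2\le\|v_t\|_2\le\omega^{t-1},\qquad L(b_t)\le C_0,\qquad\lambda\|b_t\|_1\le2C_0.\tag{A.6}$$

The first inequality follows from (A.4), since soft thresholding is nonexpansive. We have $\|v_1\|_2=\eta\|\nabla L(0)\|_2\le1$. For $t\ge2$, the preceding iterates have norm at most $R_0$, so the Hessian bounds give $\|v_t\|_2\le\omega\|b_{t-1}-b_{t-2}\|_2\le\omega^{t-1}$.

It follows that $\|b_t\|_2\le R_0+1$. A proximal gradient step of size at most $1/\Lambda$ within this ball does not increase its objective. Summing this inequality over the steps, and summing by parts, gives

$$L(b_t)+\lambda\|b_t\|_1\le-u_t^\top b_t+\sum_{k\le t}(u_k-u_{k-1})^\top b_{k-1}\le\tfrac18\lambda\|b_t\|_1+\tfrac14C_0.$$

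Thus $L(b_t)\le C_0/4$. Since $L\ge-C_0$, also $\lambda\|b_t\|_1\le10C_0/7$. This proves (A.6).

*Step 3: probability of the good events.* Condition on the earlier batches, and suppose $G_1,\dots,G_{t-1}$ hold. By (A.6) and Lemma A.1(b), $\|\Gamma_{t,j}\|_{P,4}\le C\omega^t$. The bias caused by clipping is at most

$$(t^5\delta)^3E\Gamma_{t,j}^4\le C\omega^{4t}t^{15}\delta^3.$$

For large $N$, every batch has size at least $n/(4t^2)$. Apply Bernstein's inequality with exponent $3t\log d$, and take a union bound over the coordinates. With probability at least $1-2d^{1-3t}$,

$$\|\hat D_t-D_t\|_\infty\le C\big(\omega^tt^{3/2}\delta+t^{-2}\delta+\omega^{4t}t^{15}\delta^3\big)\le C'\delta/t^2.$$

The constant $C'$ does not depend on $t$ or $C_\lambda$. If $C_\lambda\ge40C'$, then all the $G_t$ hold with probability $1-O(d^{-2})$.

*Step 4: the output.* Since $b_T=\mathcal S_{\eta\lambda}(z_T)$, we have $(z_T-b_T)/\eta\in\lambda\,\partial\|b_T\|_1$. By (A.5), this vector equals $-\nabla L(b_T)-u$, where

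$$u=u_T+\eta^{-1}\big[b_T-b_{T-1}-\eta\{\nabla L(b_T)-\nabla L(b_{T-1})\}\big].$$

Therefore $\|u\|_\infty\le\lambda/8+\omega^T/\eta\le\lambda/2$ for large $N$. This proves (3.2).

The output has norm at most $R_0$, which depends on the bound for the earlier blocks but not on $\eta$ or $C_\lambda$. So one choice of these constants serves all the losses, and (a) follows by induction over the blocks.

*Step 5: a nonrandom approximation.* Define $\bar\nu$ by running the whole procedure with exact expectations in place of $\hat D_t$. This run is nonrandom and satisfies (A.6). Mark its iterates by bars. Suppose inductively that the earlier blocks satisfy $\|\hat\zeta-\bar\zeta\|_2=o_p(1)$.

Fix $t$, and work on $G_1\cap\dots\cap G_{t-1}$. The set $J_t=\{j:|v_{t,j}|>\eta\xi_t/2\}$ is determined before batch $t$ is used. It has $O(\delta^{-2})$ elements, because $\|v_t\|_2\le1$. On $G_t$, both $z_t-z_{t-1}$ and $\mathcal S_{\eta\xi_t}(v_t)$ vanish outside $J_t$. Each coordinate of $\hat D_t-D_t$ has conditional mean square $O(N^{-1}+\delta^6)$. Markov's inequality now gives

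$$\|z_t-z_{t-1}-\mathcal S_{\eta\xi_t}(v_t)\|_2^2=O_p(1/\log d+\delta^4)=o_p(1).$$

By Lemma A.1(b),

$$\|v_t-\bar v_t\|_2\lesssim\|b_{t-1}-\bar b_{t-1}\|_2+\|b_{t-2}-\bar b_{t-2}\|_2+\|\hat\zeta-\bar\zeta\|_2.$$

Induction on $t$ shows that $\|z_t-\bar z_t\|_2+\|b_t-\bar b_t\|_2=o_p(1)$ for every fixed $t$. By (A.6), each run moves by at most $\omega^t/(1-\omega)$ after step $t$. Letting $N\to\infty$ and then $t\to\infty$ proves (b). ∎

This proof uses only Lemma A.1, so it also covers the six losses in Section 3.3.

**Proof of Theorem 3.3.** Work on the event in Theorem 3.2(a). By (3.1), $\|\nabla F(\hat\nu)\|_\infty\le3\lambda/2$. A Taylor expansion *at $\hat\nu$* and Lemma A.1(c) give

$$|F(\hat\nu)-F(\nu^\circ)|\lesssim\mathcal D(\hat\nu-\nu^\circ)\qquad\text{for every bounded }\nu^\circ.\tag{A.7}$$

For each entry of Table 1, we find $\nu^\circ$ with $F(\nu^\circ)=\theta$ and $\mathcal D(\hat\nu-\nu^\circ)\lesssim s\lambda^2$.

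*Step 1: all entries except $s_\rho+s_m+s_\tau$.* Use the following points.

| Entry | $\nu^\circ$ |
|---|---|
| $s_\pi+s_p$ | $(\beta_\pi^*,\beta_p^*,\hat\beta_\mu,\hat\beta_\tau)$ |
| $s_\pi+s_\mu$ | $(\beta_\pi^*,\hat\beta_p,\beta_\mu^0,\hat\beta_\tau)$ |
| $s_\mu+s_\tau$ | $(\hat\beta_\pi,\hat\beta_p,\beta_\mu^0,\beta_\tau^0)$ |
| $s_p+s_\tau$ | $(\hat\beta_\pi,\beta_p^0,\hat\beta_\mu,\beta_\tau^0)$ |

In the first row, $F(\nu^\circ)=\theta$ by (A.3) and Theorem 3.1. In the others this follows from (A.2). For the second row under $\mathcal M(\mu,\tau)$, first replace $\hat\beta_\tau$ by $\beta_\tau^0$, which leaves $F$ unchanged because $\beta_\pi=\beta_\pi^*$.

Every replaced block has zero population loss gradient at $\nu^\circ$. For starred blocks this holds by definition. For $\beta_\mu^0$ and $\beta_p^0$ it follows by conditioning on $S$. For $\beta_\tau^0$, (A.2) shows that $F$ is constant in $\beta_\pi$ there, and (3.1) applies. Successive applications of Lemma A.2 now give the required bound on $\mathcal D$.

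*Step 2: the entry $s_\rho+s_m+s_\tau$.* Here the comparison point keeps the possibly dense parts of two fitted blocks:

$$\beta_\pi^\circ=\hat\beta_\pi,\quad\beta_p^\circ=(\hat\beta_{p,X},\gamma),\quad\beta_\mu^\circ=(\beta_\tau^0-\Phi\hat\beta_{\mu,M},\ \hat\beta_{\mu,M}),\quad\beta_\tau^\circ=\beta_\tau^0.$$

It is bounded by Lemma A.3(a). Since $S^\top\beta_\mu^\circ=\tau+U^\top\hat\beta_{\mu,M}$, Lemma A.3(b) and the definition of $U$ give

$$E[Aw^\circ(Y-S^\top\beta_\mu^\circ)\mid X]=0,\qquad E[(1-A)(S^\top\beta_\mu^\circ-\tau)\mid X]=0.\tag{A.8}$$

Hence $F(\nu^\circ)=\theta$.

Put $\Delta=\hat\beta_{p,M}-\gamma$. The vector $\Phi\Delta$ has at most $s_m$ nonzero entries, so $\|\Phi\Delta\|_1\lesssim\sqrt{s_m}\|\Delta\|_2$. Apply Lemma A.3(c). Bound $g_M^\top\Delta$ using the first part of (3.2) on the support of $\gamma$, and the second part off it. This yields

$$c\|\Delta\|_2^2\le-\tfrac12\lambda\|\Delta\|_1+C\lambda(\sqrt{s_\rho}+\sqrt{s_m})\|\Delta\|_2.$$

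Thus $\mathcal D(\hat\beta_p-\beta_p^\circ)\lesssim(s_\rho+s_m)\lambda^2$.

By (A.8), the $X$-part of $E\nabla\ell_3$ and all of $E\nabla\ell_4$ vanish at $\nu^\circ$. The $X$-part of $\beta_\mu^\circ$ has at most $s_\tau+s_m$ nonzero entries. Apply Lemma A.2 to the third block, with $I$ the $X$-coordinates, and then to the fourth block. We obtain $\mathcal D(\hat\nu-\nu^\circ)\lesssim(s_\rho+s_m+s_\tau)\lambda^2$.

In every case, (A.7) therefore gives

$$|F(\hat\nu)-\theta|\lesssim s\log d/N.\tag{A.9}$$

*Step 3: sampling error.* By Theorem 3.2(b) and Lemma A.1(c),

$$\|\phi(\cdot,\hat\nu^{-k})-\phi(\cdot,\bar\nu)\|_{P,2}=o_p(1).\tag{A.10}$$

Chebyshev's inequality on each fold, conditionally on its complement, gives

$$\hat\theta-\theta=\frac1N\sum_{i=1}^N\{\phi(W_i,\bar\nu)-F(\bar\nu)\}+\frac1K\sum_k\{F(\hat\nu^{-k})-\theta\}+o_p(N^{-1/2}).\tag{A.11}$$

The first term is $O_p(N^{-1/2})$, and (A.9) bounds the second. ∎

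**Proof of Theorem 3.4.** The second term of (A.11) is now $o_p(N^{-1/2})$. The summands of the first are independent and centered. By Lemma A.1(c), they have bounded fourth moments and variance $\sigma^2\asymp1$. Lyapunov's theorem gives normality.

The sample standard deviation of the $\phi(W_i,\bar\nu)$ is $\sigma+o_p(1)$. It differs from $\hat\sigma$ by at most the empirical $L_2$ distance between the two sets of scores. That distance is $o_p(1)$ by (A.10) and the conditional Markov inequality.

For the last assertion, Lemma A.2 gives $\|\hat\nu-\nu^0\|_2=o_p(1)$, so $\|\bar\nu-\nu^0\|_2\to0$. Since $a_0w_0=q/\pi$, the function $\phi(W,\nu^0)-\theta$ is the efficient influence function. Lemma A.1(c) completes the proof. ∎

**Proof of Theorem 3.5.** Let $x=(\beta_{\pi,a},\beta_{\pi,b},\beta_q)$, $y=(\beta_\mu,\beta_{\tau_n},\beta_\tau)$ and $\tilde F(x,y)=E\tilde\phi$. Let $(x^*,y^*)$ be the sequential population minimizers. We use the following population bounds from Qi and Zhang (2026, Lemma A.3 and the proof of Theorem 4.1):

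$$|\tilde F(x^*,y^*)-\theta|\lesssim\mathcal A,\qquad e_\mu+e_{\tau_n}+e_\tau\lesssim1,$$

$$\|\mu-\mu^*\|_{P,6}\lesssim e_\mu,\qquad\|\tau_n-\tau_n^*\|_{P,6}\lesssim e_{\tau_n},\qquad\|\tau-\tau^*\|_{P,6}\lesssim e_\tau+e_\mu.$$

Their regularity conditions are needed only for these bounds.

The gradients of the six losses are, in order,

$$\nabla_{\beta_\tau}\tilde\phi,\quad-\nabla_{\beta_\tau}\tilde\phi-\nabla_{\beta_{\tau_n}}\tilde\phi,\quad-\nabla_{\beta_\mu}\tilde\phi,\quad-2\nabla_{\beta_q}\tilde\phi,\quad-2\nabla_{\beta_{\pi,b}}\tilde\phi,\quad2\nabla_{\beta_{\pi,a}}\tilde\phi.$$

So (A.7) holds for $\tilde F$. Lemma A.2 bounds $\mathcal D$ for the two propensity blocks by $Cr_\pi^2$, and gives $\mathcal D(\hat x-x^*)\lesssim r_\pi^2+r_q^2$.

Define

$$H(x)=\tilde F(x,y^*)=E[Ao\tilde q(\mu-\mu^*)]+E[(1-A)a(\tau_n-\tau_n^*)]+E[Ao(\tau_n^*-\tau^*)]+E\tau^*.$$

Then $\nabla H(x^*)=0$. By Hölder's inequality, the first term has Hessian $O(e_\mu)$ on bounded sets. The next two terms involve only the propensity blocks. Their Hessians are $O(e_\mu+e_{\tau_n}+e_\tau)$, because $\|\tau-\tau_n\|_{P,2}\lesssim e_\mu$. Put $\check x=(\beta_{\pi,a}^*,\beta_{\pi,b}^*,\hat\beta_q)$. It follows that

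$$|H(x)-H(x^*)|+\|\nabla H(x)\|_2^2\lesssim\mathcal J\qquad\text{for }x\in\{\hat x,\check x\}.$$

At $(\hat x,y^*)$, the gradients of the last three population losses are $\pm2$ times blocks of $\nabla H(\hat x)$. Lemma A.2 therefore gives

$$\mathcal D(\hat\beta_\mu-\beta_\mu^*)\lesssim r_\mu^2+\mathcal J,\qquad\mathcal D(\hat y-y^*)\lesssim r_\mu^2+r_{\tau_n}^2+r_\tau^2+\mathcal J.$$

Apply (A.7) at the three points

$$(x^*,\hat y),\qquad(\check x,\beta_\mu^*,\hat\beta_{\tau_n},\hat\beta_\tau),\qquad(\hat x,y^*).$$

By the first-order conditions of the three weight losses, $\tilde F$ takes the values $H(x^*)$, $H(\check x)$ and $H(\hat x)$ at these points. Each value is within $C(\mathcal A+\mathcal J)$ of $\theta$. The best of the three resulting bounds is $|\tilde F(\hat x,\hat y)-\theta|\lesssim\mathcal R$. Expansion (A.11) and the proofs of normality and variance consistency apply unchanged. ∎

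### A.4 Proofs of the auxiliary lemmas

**Proof of Lemma A.1.** Sub-Gaussianity gives $\|v^\top S\|_{P,r}\le C_r\|v\|_2$. It also gives $\|e^{v^\top S}\|_{P,r}\le C_{r,R}$ for $\|v\|_2\le R$.

Consider the scores, the directional derivatives of the losses, and their further derivatives in unit directions. Each is a sum of a fixed number of products of indicators, linear forms and exponentials as above, with at most one factor $AY$. Hölder's inequality bounds each such product in $L_4$. This proves all the upper bounds and Lipschitz claims in (b) and (c).

Each loss Hessian has the form $E[A^\dagger\varpi ZZ^\top]$. Here $A^\dagger\in\{A,1-A\}$, $Z\in\{X,S\}$, and $\varpi(S)>0$ has bounded positive and negative moments of each fixed order. For a unit vector $v$, positivity and the Cauchy–Schwarz inequality give

$$c\le\{E[A^\dagger(v^\top Z)^2]\}^2\le E[A^\dagger\varpi(v^\top Z)^2]\,E[\varpi^{-1}(v^\top Z)^2].$$

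This proves the lower Hessian bound.

Each score equals $A\varpi(Y-\mu)$ plus a function of $(A,S)$, for a weight $\varpi$ of the same kind. Its variance is thus at least $E[A\varpi^2(Y-\mu)^2]$. The same Cauchy–Schwarz argument bounds this below.

For the quadratic losses, (a) follows from the constant Hessian and the bound on $\nabla L(0)$. Each remaining loss has mean $E[A^\dagger(\varpi_1e^u-\varpi_2u)]$, where $u=\pm Z^\top b$, $\varpi_1\ge1$, $\varpi_2\ge c$, and both weights have bounded second moments. Treating $u\le0$ and $u>0$ separately gives

$$\varpi_1e^u-\varpi_2u\ge c|u|-(\varpi_2+c)^2/2.$$

Finally, $Eu^2\le(E|u|)^{2/3}(Eu^4)^{1/3}$ and Assumption 2 imply $E|u|\gtrsim\|b\|_2$. Together with positivity, this proves (a). ∎

**Proof of Lemma A.2.** Put $\Delta=\hat b-b^\circ$. By (3.2), $g_j\Delta_j\le-\lambda|\Delta_j|/2$ except on at most $k$ coordinates. On those, $g_j\Delta_j\le3\lambda|\Delta_j|/2$. Strong convexity gives

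$$\kappa\|\Delta\|_2^2\le\{g-\nabla L(b^\circ;\hat\zeta)\}^\top\Delta\le-\tfrac12\lambda\|\Delta\|_1+\{2\lambda\sqrt k+\|\nabla_IL(b^\circ;\hat\zeta)\|_2\}\|\Delta\|_2.$$

The claim follows from the Lipschitz dependence on $\zeta$ and Young's inequality. ∎

**Proof of Lemma A.3.** (a) The variable $U^\top\gamma=\log w_0-E[\log w_0\mid A=0,X]$ is bounded. Its second moment is at least $\|\gamma\|_2^2/C_1$. For any $v$, Jensen's inequality and positivity give

$$\|\Phi v\|_2^2\lesssim E(m^\top v)^2\lesssim E(M^\top v)^2\lesssim\|v\|_2^2.$$

(b) Here $w/w_0$ is a function of $X$. By (A.1), the two conditional means are this function times $E[(1-A)U\mid X]$ and $E[(1-A)(\mu-\tau)\mid X]$. Both are zero.

(c) Set $\beta_p'=(\beta_{p,X}+\Phi\Delta,\gamma)$, which is bounded. Then $\beta_p-\beta_p'=(-\Phi\Delta,\Delta)$ and $S^\top(\beta_p-\beta_p')=U^\top\Delta$. By (b), the derivative of $E\ell_2$ at $\beta_p'$ in this direction is $E[a\{Aw'-(1-A)\}U^\top\Delta]=0$. Strong convexity yields $g^\top(\beta_p-\beta_p')\ge\kappa\|\Delta\|_2^2$. ∎

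## B Proofs of the results in Section 4

**Proof of Theorem 4.1.** We use rapidly varying nuisance functions, in the manner of Robins and Ritov (1997). The work lies in keeping every model in $\mathcal T$ exactly correct.

*Step 1: reduction to eight cases.* Since $\mathcal T$ is closed and does not contain $\{\pi,p\}$, it contains at most one of $\pi,p,q$.

- If $\mu\in\mathcal T$, then $\pi,\tau,\tau_n,m\notin\mathcal T$. So $\mathcal T$ is contained in row 1 or 2 of Table 2.
- If $\mu,\tau\notin\mathcal T$, it is contained in row 3, 4 or 5.
- If $\tau\in\mathcal T$ and $\mu\notin\mathcal T$, then $p\notin\mathcal T$. When $m\in\mathcal T$, also $\rho,q\notin\mathcal T$, which gives row 6. Otherwise row 7 or 8 applies.

*Step 2: two types.* Each row of Table 2 defines two laws $Q_+,Q_-$ of $(A,M,Y)$, with $M\in\{0,1\}$ or $M\in\{0,1,2\}$. The vectors $\alpha_0,\alpha_1$ list the masses of $(A=0,M=j)$ and $(A=1,M=j)$. They are normalized by their total, which is the same for both types. Given $A=1$ and $M=j$, $Y\in\{-1,1\}$ has mean $y_j/200$. Given $A=0$, $Y$ is a fair sign. The value of $\tau$ for a type is therefore $\alpha_0^\top y/(200\sum_j\alpha_{0j})$.

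*Table 2. Each type is listed as $\alpha_0;\ \alpha_1;\ y$.*

| | Correct models | $Q_+$ | $Q_-$ | $200\theta$ | $200\theta'$ |
|---|---|---|---|---|---|
| 1 | $\mu,p,\rho$ | (2,2); (4,1); (0,1) | (1,4); (2,2); (0,1) | 13/20 | 2/3 |
| 2 | $\mu,q,\rho$ | (2,1); (4,2); (0,1) | (2,4); (1,2); (0,1) | 1/2 | 5/9 |
| 3 | $q,\rho,m,\tau_n$ | (1,1); (2,2); (1,1) | (2,2); (1,1); (−1,−1) | 0 | 1/3 |
| 4 | $p,\rho,m,\tau_n$ | (1,8,1); (1,16,4); (0,1,0) | (4,1,4); (4,2,16); (0,−8,0) | −2/45 | 0 |
| 5 | $\pi,\rho,m,\tau_n$ | (5,10,5); (2,8,8); (3,0,0) | (8,4,8); (3,3,12); (−2,0,0) | −1/40 | 0 |
| 6 | $\pi,m,\tau,\tau_n$ | (1,1); (2,1); (1,−1) | (1,1); (1,2); (−1,1) | 0 | 1/3 |
| 7 | $\pi,\rho,\tau,\tau_n$ | (3,3,9); (1,2,12); (100,−157,19) | (12,2,1); (9,3,3); (0,0,0) | 0 | −2/5 |
| 8 | $q,\rho,\tau,\tau_n$ | (5,2,1); (15,6,3); (−2,6,−2) | (3,6,15); (1,2,5); (2,−1,0) | 0 | 1/4 |

Let $X=(1,V)^\top$, with $V$ uniform on $[-1,1]$. Divide the range of $|V|$ into $J$ equal cells. In each cell, assign one half to type $+$ and the other half to type $-$. Write $\varsigma(V)\in\{-1,1\}$ for the type. Under $P_\varsigma$, the conditional law of $(A,M,Y)$ given $V$ is $Q_{\varsigma(V)}$. For every assignment,

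$$E\varsigma(V)=E[V\varsigma(V)]=0.\tag{B.1}$$

The target is the average of the two values of $\tau$, shown as $\theta$ in the table.

Except in row 5, compare $P_\varsigma$ with the pooled law $P'$. Under $P'$, $(A,M,Y)$ has law $(Q_++Q_-)/2$ and is independent of $V$. In row 5, compare instead with laws $P'_\varsigma$ that have the same masses but $y=0$ in both types. These have the same pooled law as the original pair, since $2\cdot3+3\cdot(-2)=0$. The target under the comparison laws is shown as $\theta'$, and it differs from $\theta$ in every row.

*Step 3: the required models hold.* Under $P_\varsigma$, each listed function among $\pi,p,q,\mu,\tau,m$ is the same for the two types. In every row listing $\rho$, the ratios $\alpha_{1j}/\alpha_{0j}$ are geometric in $j$, with the same common ratio for both types. The model $\mu$ is listed only for binary $M$. These facts verify all listed models except $\tau_n$ in rows 7 and 8. They also cover $P'_\varsigma$ in row 5.

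Under $P'$, the models $\pi,m,\tau,\tau_n$ hold by independence from $V$. The other four hold automatically when $M$ is binary. In rows 4, 7 and 8, the pooled ratios $\alpha_{1j}/\alpha_{0j}$ are $(1,2,4)$, $(2/3,1,3/2)$ and $(2,1,1/2)$. So $p,q,\rho$ hold there too.

It remains to check $\tau_n$ under $P_\varsigma$ in rows 7 and 8. Under $P'$, the models $\pi$ and $q$ are correct. Hence $\mu^*$ is the least squares projection of $\mu$ on $(1,M)$ under the control distribution of $M$. This distribution and $200\mu$ are

$$\tfrac16(3,1,2),\quad\tfrac15(50,-314,76)\quad\text{in row 7};\qquad\tfrac14(1,1,2),\quad\tfrac14(-7,17,-3)\quad\text{in row 8}.$$

In both cases $\mu$ is uncorrelated with $M$, so $\mu^*$ is constant.

Under $P'$, the minimizers of the first four losses in Section 3.3 have zero coefficient on $V$. Their first-order conditions therefore involve only moments of the form $Ef(A,M,Y)$ and $E[Vf(A,M,Y)]$. By (B.1), these moments agree under $P'$ and $P_\varsigma$. Thus $\mu^*$ is the same constant under $P_\varsigma$, and $\tau_n$ is linear.

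All these laws satisfy positivity and Assumption 2 with constants independent of $J$. Indeed, the variables are bounded, the finitely many masses are positive, and the conditional variances of $M$ and $Y$ are bounded below. Generating treatment, mediators and outcomes from independent errors gives the rest of Assumption 1.

*Step 4: indistinguishability.* Choose the assignment within each cell independently and uniformly. Given covariates that fall in distinct cells, the types of the observations are independent fair signs. The two mixtures then give the same conditional law to the data. Their total variation distance is therefore at most the collision probability, which is at most $N^2/J$.

Take $c$ smaller than half of every gap $|\theta-\theta'|$. An estimator with error below $c$ distinguishes the two mixtures. Hence the supremum in the theorem is at least $(1-N^2/J)/2$. Let $J\to\infty$. ∎

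**Proof of Theorem 4.2.** We use a sparse prior of the standard kind; see Cai and Guo (2017). Let $X=(1,V^\top)^\top$ with $V\in\{-1,1\}^{d-2}$. Let $A$ be a fair Bernoulli variable and $M$ an independent fair sign. Put $\epsilon^2=\log d/(16N)$. Let $v$ have $k$ entries equal to $\epsilon$ and the rest zero, so that $\|v\|_1\le1/4$.

Define $P_v$ as follows. Given $A=1$, $V$ is uniform and $Y\in\{-1,1\}$ has conditional mean $v^\top V$. Given $A=0$, the $V_j$ are independent with means $v_j$, and $Y$ is a fair sign.

Then $q=1$, $m=0$ and $\mu=\tau=v^\top V$. Also $w_0=\prod_j(1+v_jV_j)$ is log-linear and bounded above and below. All eight models are thus correct, with sparsity at most $k+1$, and Assumptions 1 and 2 hold with fixed constants. The same is true of $P_0$. The targets are $\theta(P_0)=0$ and $\theta(P_v)=\|v\|_2^2/2=k\log d/(32N)$.

The one-observation likelihood ratios satisfy

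$$E_0\Big[\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\Big]=\tfrac12(1+v^\top v')+\tfrac12\prod_j(1+v_jv'_j)\le e^{v^\top v'}.$$

Draw the support of $v$ by choosing one coordinate uniformly from each of $k$ disjoint groups of size $J=\lfloor(d-2)/k\rfloor$. The chi-squared divergence of the resulting $N$-sample mixture from $P_0^{\otimes N}$ is at most

$$Ee^{Nv^\top v'}-1\le(1+d^{1/16}/J)^k-1\to0,$$

because $k\le d^{1/3}$. The total variation distance therefore tends to zero. The testing argument of the preceding proof gives the claim. ∎
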